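# Maximal stretch and the edge of chaos for deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avelin and Karlsson proved that the Lipschitz constant of a stationary composition of invertible TanH layers has an exponential growth rate $\lambda$, and that some input is stretched at this rate if $\lambda>0$. We remove the assumptions of invertibility and positivity. We then compare $\lambda$ with the Lyapunov exponent $\chi$ of a fixed input, when the parameters carry Gaussian noise of arbitrarily small size. The maximally stretched inputs are always dense. If $\chi<0$, or if $\chi=0$ and the layers are i.i.d., then $\lambda=\chi$. If $\chi>0$, then $\lambda>\chi$ and these inputs do not have full Hausdorff dimension. For the Gaussian initialization of large width $N$ in the chaotic phase, the excess rate over a $k$-dimensional set of inputs is of exact order $\sqrt{k/N}$, uniformly for $1\le k\le N$.

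## 1 Introduction

In this paper we study how much a deep random network can amplify a small perturbation of its input. The question has two versions: the input may be fixed before the layers are drawn, or chosen afterwards so as to be amplified the most. The first version leads to a Lyapunov exponent and underlies the usual rules for initialization. The second leads to the Lipschitz constant, which is the relevant quantity for robustness.

We show that the two growth rates agree in the ordered phase and differ in the chaotic phase. The difference does not disappear as the network becomes wide.

### 1.1 Background

Our starting point is the theorem on exponential expansion of Avelin and Karlsson (2022, Section 6.3), restated in Karlsson (2022, Theorem 9). For a stationary sequence of layers $T_i(x)=\tanh(W_ix+b_i)$ on $[-1,1]^N$ with invertible weights, it gives
$$\operatorname{Lip}(T_n\cdots T_1)^{1/n}\to e^\lambda .$$
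If $\lambda>0$, it also gives a random point near which difference quotients grow at the rate $\lambda$. It does not say when $\lambda>0$, how large $\lambda$ is, or whether the point is typical. For $C^1$ layers, the existence of such a point can also be deduced from the work of Cao (2006) on maximizing measures. Exponents of Lipschitz random maps are studied by Barrientos and Malicet (2024).

More is known about a fixed input. The mean-field theory of Poole et al. (2016) and Schoenholz et al. (2017) predicts its exponent, and the sign of this exponent separates an ordered phase from a chaotic one. For finite width, see Kogler et al. (2026) and Caesar (2026).

As for the worst input, Dirksen et al. (2025) give sharp estimates of the Lipschitz constant of bias-free ReLU networks at He initialization, when the width exceeds a power of the depth. For stochastic flows, van Bargen et al. (2011) bound the growth of the derivative over a set from above, in terms of the box dimension of the set. We are not aware of corresponding lower bounds that exceed the Lyapunov exponent. An analogous phenomenon is known for displacements: connected sets contain points that travel at linear speed under an isotropic Brownian flow (Cranston et al., 1999).

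### 1.2 Our contribution

We strengthen the theorem of Avelin and Karlsson in three steps.

- Theorem 3 extends it to all Lipschitz layers, including ReLU layers, and to every finite $\lambda$. This step is short.
- Theorem 4 treats bounded stationary TanH layers with any positive amount of Gaussian noise. It replaces the single point by a dense set and shows that the sign of $\chi$ decides whether $\lambda=\chi$.
- Theorem 5 gives upper and lower bounds of matching order for the gap at large width. In the chaotic phase, mean-field theory underestimates the Lipschitz constant by a factor that is exponential in the depth, at a rate bounded below independently of the width.

The main contribution is the lower bound in the last two theorems.

## 2 The dynamics of perturbations

Let $\Omega=[-1,1]^N$. We use the Euclidean norm, since exponential rates do not depend on this choice. Stationary sequences are always assumed ergodic. Given a stationary sequence of Lipschitz maps $T_n:\Omega\to\Omega$ with $\mathbb E\log^+\operatorname{Lip}T_1<\infty$, put
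$$F_{j,n}=T_n\cdots T_{j+1},\qquad F_n=F_{0,n}.$$
By Kingman's theorem, almost surely
$$\lambda=\lim_n\frac1n\log\operatorname{Lip}F_n=\inf_n\frac1n\mathbb E\log\operatorname{Lip}F_n\in[-\infty,\infty).$$
For $C^1$ layers, the set of *points of maximal stretch* is
$$\mathcal E=\Big\{x\in\Omega:\ \frac1n\log\|DF_n(x)\|\to\lambda\Big\}.$$
For a non-empty, non-random compact set $K\subset\Omega$, let $\lambda^-(K)$ and $\lambda^+(K)$ be the lower and upper limits of $\frac1n\log\max_{x\in K}\|DF_n(x)\|$. Since $\Omega$ is convex, $\lambda^\pm(\Omega)=\lambda$. We write $\dim_H$ for Hausdorff dimension and $\dim_B$ for upper box dimension.

**Example.** Let $N=1$ and $T_n(x)=\tanh(2x)$. Then $\lambda=\log 2$ and $\mathcal E=\{0\}$, because all other points converge to attracting fixed points. Stationarity alone therefore cannot give more than one point, and it allows $\lambda>0$ while the typical exponent is negative.

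Write $\phi=\tanh$. A *noisy TanH network* has the layers
$$T_n(x)=\phi(W_nx+b_n),\qquad W_n=\bar W_n+\frac{\sigma_w}{\sqrt N}G_n,\qquad b_n=\bar b_n+\sigma_bG_n' .$$
Here $\sigma_w,\sigma_b>0$, and the *means* $(\bar W_n,\bar b_n)$ form any bounded stationary sequence. The entries of the matrices $G_n$ and the vectors $G'_n$ are independent standard Gaussians, independent of the means. Zero means give the usual Gaussian initialization, and constant means give a recurrent network with weight noise.

## 3 Framework and strategy

Along one orbit, $\log|DF_n(x)v|$ is a drift plus a martingale $M_n(x)$, up to a bounded error. We want to find inputs at which this martingale grows linearly. We proceed as follows.

1. Weight the inputs by $e^{\beta M_n(x)}$, with $\beta$ small. The logarithm of the total weight has positive drift whenever two inputs sampled from these weights are likely to have distant images.
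2. Measure how concentrated the images are by a Riesz energy. If $\chi>0$, the network lowers a large energy faster than the weighting can raise it.
3. Conclude that the drift in the first step is present for a positive fraction of the time.

The first step adapts the relation between free energy and replica overlap for directed polymers (Carmona and Hu, 2002; Comets et al., 2003). Negative powers of the distance were used for the two-point motion by Baxendale and Stroock (1988), and measures of finite energy by Dolgopyat et al. (2004). The combined argument involves only two orbits at a time, which allows us to keep it uniform in the width.

## 4 Ergodic and martingale theorems

We use the following refinement of Kingman's theorem.

**Theorem 1** (Gouëzel and Karlsson, 2020, Theorem 1.1). *Let $a(n,\omega)$ be an integrable subadditive cocycle over an ergodic transformation $\vartheta$, with finite asymptotic average $\lambda$. For almost every $\omega$ there are $n_i\to\infty$ and $\delta_n\to0$ such that*
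$$|a(n_i,\omega)-a(n_i-n,\vartheta^n\omega)-\lambda n|\le n\delta_n\qquad\text{for all }i\text{ and }n\le n_i .$$

The strategy of Section 3 is carried out in the next statement, proved in Appendix A.1.

Let $\nu$ be a probability measure on $K$. For $x\in K$, let $M_t(x)=\Delta_1(x)+\dots+\Delta_t(x)$ be a martingale for a filtration $(\mathcal G_t)$. Divide time into blocks of length $L$. Let $d_j(x,y)\in[0,1]$ be $\mathcal G_{jL}$-measurable and positive for $x\ne y$, with $d_0$ non-random. All these functions are assumed jointly measurable.

**Proposition 2.** *Let $B\ge1$ and $1/B\le s\le L$. Let $\gamma_j\in[-B,B]$ be numbers with $\liminf_J J^{-1}\sum_{j<J}\gamma_j\ge3$, and let $\kappa$ be a positive function on $(0,1)$. Assume that $\iint d_0^{-s}\,d\nu\, d\nu<\infty$ and that, for all $x,y$,*

- *(H1) $\mathbb E[e^{|\Delta_t(x)|/B}\mid\mathcal G_{t-1}]\le2$;*
- *(H2) $\mathbb E[d_{j+1}(x,y)^{-2s}\mid\mathcal G_{jL}]^{1/2}\le e^{-s\gamma_j}d_j(x,y)^{-s}+B^s$;*
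- *(H3) $\mathbb E[(\Delta_t(x)-\Delta_t(y))^2\mid\mathcal G_{t-1}]\ge\kappa(\delta)$ on $\{d_j(x,y)\ge\delta\}$, for $jL<t\le jL+\lceil L/B\rceil$.*

*There are $c_1,c_2>0$, depending only on $B$ and $\kappa$, such that for each $0<\beta\le c_1\sqrt{s/L}$, almost surely*
$$\liminf_{t\to\infty}\frac1t\log\int e^{\beta M_t}\,d\nu\ \ge\ c_2\beta^2 .$$

We also use four standard facts.

- Martingale differences that are bounded in $L^2$ obey the strong law.
- If $0<s<\dim_HK$, then $K$ carries a probability measure with $\iint|x-y|^{-s}d\nu\,d\nu<\infty$ (Frostman; see Mattila, 1995).
- An average of $N$ independent, uniformly subexponential variables deviates from its mean by more than $u$ with probability at most $2e^{-cN\min(u,u^2)}$ (Bernstein).
- $\mathbb E\|G_n\|\le2\sqrt N$ and $\mathbb P(\|G_n\|>3\sqrt N)\le 2e^{-cN}$.

For the last two, see Vershynin (2018).

## 5 Main results

### 5.1 Lipschitz layers

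Injectivity enters the proof of Avelin and Karlsson because they pull back distance functions. Their key ingredient, Theorem 1, can instead be applied to the Lipschitz constant directly.

**Theorem 3.** *Let $T_n$ be a stationary sequence of Lipschitz layers as in Section 2, with $\lambda>-\infty$. Almost surely there are $x\in\Omega$, points $x_i\ne y_i$ tending to $x$, and $\delta_n\to0$ such that, for every $n$ and all sufficiently large $i$,*
$$\frac{|F_nx_i-F_ny_i|}{|x_i-y_i|}\ge\tfrac12e^{(\lambda-\delta_n)n}.$$
*If the layers are $C^1$, then $x\in\mathcal E$.*

*Proof.* The cocycle $\log\operatorname{Lip}F_n$ is integrable because $\lambda>-\infty$. Take $n_i$ and $\delta_n$ from Theorem 1. Choose $x_i\neq y_i$ at which the difference quotient of $F_{n_i}$ is at least $\frac12\operatorname{Lip}F_{n_i}$. By subdividing the segment between them, we may assume $|x_i-y_i|\le1/i$. For $n\le n_i$,
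$$\frac{|F_nx_i-F_ny_i|}{|x_i-y_i|}\ge\frac{\operatorname{Lip}F_{n_i}}{2\operatorname{Lip}F_{n,n_i}}\ge\tfrac12e^{(\lambda-\delta_n)n}.$$
Pass to a subsequence along which $x_i$ converges to some $x$. In the $C^1$ case this gives $\frac12e^{(\lambda-\delta_n)n}\le\|DF_n(x)\|\le\operatorname{Lip}F_n$. ∎

### 5.2 Stationary layers with noise

For a noisy TanH network there is a number $\chi$ such that $\frac1n\log|DF_n(x)v|\to\chi$ almost surely, for each fixed $x\in\Omega$ and $v\ne0$ (see Lemma 6). In particular $\lambda\ge\chi$. The following is proved in Appendix A.3.

**Theorem 4.** *Consider a noisy TanH network of any width. The following hold almost surely.*

*(a) The set $\mathcal E$ is dense in $\Omega$.*

*(b) If $\chi<0$, or if $\chi=0$ and the means are i.i.d., then $\lambda=\chi$ and $\mathcal E$ has full Lebesgue measure.*

*(c) If $\chi>0$, then $\lambda>\chi$ and $\dim_H\mathcal E<N$. Moreover, for each fixed $K$ we have $\lambda^-(K)>\chi$ if $\dim_HK>0$, and $\lambda^\pm(K)=\chi$ if $\dim_BK=0$.*

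For i.i.d. layers, the conditions $\lambda>0$, $\chi>0$ and $\lambda>\chi$ are therefore equivalent. So in this setting the hypothesis of Avelin and Karlsson holds exactly when the points of maximal stretch form a null set, although every open set contains one.

### 5.3 Random weight initialization

Now let the means be zero, fix $\sigma_w,\sigma_b>0$, and let the width vary. With $Z$ a standard Gaussian, put
$$V(q)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2,\qquad A(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2 .$$
The map $V$ has a unique fixed point $q_*$, and the mean-field exponent is $\chi_*=\frac12\log A(q_*)$. It is negative if $\sigma_w\le1$. It is positive for large $\sigma_w$, since $A(q_*)\ge c\sigma_w^2(1+\sigma_w^2+\sigma_b^2)^{-1/2}$. The following is proved in Appendix A.4.

**Theorem 5.** *There are positive constants $c,C,N_0$, depending only on $\sigma_w$ and $\sigma_b$, such that the following hold for $N\ge N_0$. We have $|\chi-\chi_*|\le C/N$. If $\chi_*<0$, then $\lambda=\chi$. If $\chi_*>0$, then for each compact $K\subset\Omega$ with $\dim_HK\ge1$, almost surely*
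$$\chi+c\sqrt{\frac{\dim_HK}{N}}\ \le\ \lambda^-(K)\ \le\ \lambda^+(K)\ \le\ \chi+C\sqrt{\frac{\dim_BK}{N}} .$$
*In this case $c\le\lambda-\chi\le C$, and $\dim_H\mathcal E\le(1-c)N$ almost surely.*

For data on a $k$-dimensional manifold in the chaotic phase, the worst-case rate thus tends to the mean-field value if and only if $k=o(N)$.

## 6 Conclusion and outlook

We have shown that a point of maximal stretch is an ordinary input in the ordered phase and an exceptional one in the chaotic phase. The advantage of the best input over a typical one is governed by the ratio of the dimension of the data to the width.

Two questions remain open. Theorem 4(b) does not cover $\chi=0$ when the means are dependent. Theorem 5 gives the order of the gap but not its constant, and we do not know whether $\lambda$ converges as $N\to\infty$ when $\chi_*>0$.

## Appendix A. Proofs

### A.1 Families of martingales: Proof of Proposition 2

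Constants here depend only on $B$ and $\kappa$. By (H1) and Taylor's formula,
$$\mathbb E[e^{a\Delta_t(x)}\mid\mathcal G_{t-1}]\le e^{Ca^2}\qquad(|a|\le c).\tag{1}$$
By Cauchy–Schwarz, the same holds for $\Delta_t(x)-\Delta_t(y)$. Put $Z_t=\int e^{\beta M_t}d\nu$ and $\mu_t=e^{\beta M_t}\nu/Z_t$. Note that $\beta\le c_1$.

*The cost of reweighting.* Let $jL\le t\le(j+1)L$, and put $U=M_t-M_{jL}$ and $w_t=d\mu_t/d\mu_{jL}$. Jensen's inequality gives
$$w_t(x)^4=\Big(\int e^{\beta(U(y)-U(x))}d\mu_{jL}(y)\Big)^{-4}\le\int e^{4\beta(U(x)-U(y))}d\mu_{jL}(y).$$
Hence $\mathbb E[w_t(x)^4\mid\mathcal G_{jL}]\le e^{C\beta^2L}\le e^{2s}$ if $c_1$ is small. By Hölder's inequality, every random variable $X\ge0$ satisfies
$$\mathbb E[w_t(x)w_t(y)X\mid\mathcal G_{jL}]\le e^s\,\mathbb E[X^2\mid\mathcal G_{jL}]^{1/2}.\tag{2}$$

*The energy is often bounded.* Let $I_j=\iint d_j^{-s}\,d\mu_{jL}\,d\mu_{jL}\ge1$ and $B_1=Be^B$. By (2) and (H2),
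$$\mathbb E[I_{j+1}\mid\mathcal G_{jL}]\le a_jI_j,\qquad a_j=e^{s(1-\gamma_j)}(1+B_1^s/I_j).$$
Thus $I_J/\prod_{j<J}a_j$ is a positive supermartingale, and so it is almost surely bounded. Since $I_J\ge1$, the sums $\sum_{j<J}\log a_j$ are almost surely bounded below.

Put $B_2=B_1B^B$, and call $j$ *good* if $I_j\le B_2^s$. The quantity $s^{-1}\log(1+B_1^s/I_j)$ is always at most $C_1=B\log2+\log B_1$. If $j$ is not good, it is at most $B\cdot B^{-Bs}\le1$. Therefore
$$\frac1s\sum_{j<J}\log a_j\le2J-\sum_{j<J}\gamma_j+C_1\#\{j<J:\ j\text{ good}\}.$$
It follows that the good indices have lower density at least $1/C_1$.

Let $\delta=2^{-B}/(eB_2)$. For good $j$ and $jL\le t\le(j+1)L$, Markov's inequality and (2) give
$$\mathbb E\big[\mu_t\otimes\mu_t(d_j<\delta)\mid\mathcal G_{jL}\big]\le e^s\delta^sI_j\le2^{-Bs}\le\tfrac12.\tag{3}$$

*The gain in a good block.* Put $\bar\Delta=\int\Delta_t\,d\mu_{t-1}$ and $Y=\Delta_t-\bar\Delta$. The variable $\bar\Delta$ has conditional mean zero, and it satisfies (H1) by Jensen's inequality. We have
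$$\xi_t:=\log\frac{Z_t}{Z_{t-1}}=\beta\bar\Delta+\log(1+X),\qquad X=\int(e^{\beta Y}-1-\beta Y)\,d\mu_{t-1}\ge0 .$$
In particular $\mathbb E[\xi_t\mid\mathcal G_{t-1}]\ge0$. By (H1), $\mathbb E[X^2\mid\mathcal G_{t-1}]\le C\beta^4$. Using $\log(1+X)\ge X-X^2$ and Taylor's formula, we obtain
$$\mathbb E[\xi_t\mid\mathcal G_{t-1}]\ge\frac{\beta^2}4\iint\mathbb E\big[(\Delta_t(x)-\Delta_t(y))^2\mid\mathcal G_{t-1}\big]\,d\mu_{t-1}\,d\mu_{t-1}-C\beta^3 .$$
If $c_1$ is small, this bound together with (H3) and (3) yields
$$\mathbb E\Big[\log\frac{Z_{(j+1)L}}{Z_{jL}}\,\Big|\,\mathcal G_{jL}\Big]\ge\frac{\kappa(\delta)\beta^2L}{16B}\,\mathbf 1_{\{j\text{ good}\}} .$$
The $\xi_t$ are bounded in $L^2$. The martingale strong law gives the assertion along multiples of $L$, with $c_2=\kappa(\delta)/(16BC_1)$. It extends to all $t$ because $\xi_t/t\to0$ almost surely. ∎

### A.2 Estimates for noisy layers

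In this section and the next we condition on the means, unless stated otherwise. The layers are then independent. Constants may depend on $N,\sigma_w,\sigma_b$ and on the bound for the means.

Since $e^{-2|t|}\le\phi'(t)\le1$, the layer $T_n$ is bi-Lipschitz on $\Omega$ with constant
$$H_n=\max\big\{1,\ \|W_n\|,\ \|W_n^{-1}\|e^{2\sqrt N\|W_n\|+2|b_n|}\big\}.$$
Given the other columns, the distance from a column of $W_n$ to their span is the modulus of a Gaussian of variance $\sigma_w^2/N$. Hence $\mathbb P(\|W_n^{-1}\|>t)\le C/t$, and Hölder's inequality gives $\mathbb EH_n^{1/2}\le C$.

Since $|\phi''|\le1$, we have $\operatorname{Lip}(DT_n)\le\|W_n\|^2$. By the chain rule,
$$\operatorname{Lip}(DF_n)\le n\prod_{j\le n}\max(1,\|W_j\|)^2.\tag{4}$$

For $x\in\Omega$ and a unit vector $v$, put $x_n=F_nx$, $v_n=DF_n(x)v/|DF_n(x)v|$ and $z_n=(x_n,v_n)$.

**Lemma 6.** *There are a constant $C_0$ and a bounded stationary sequence $\chi_n$, determined by the means, with the following properties. Write $\chi_{j,n}=\chi_{j+1}+\dots+\chi_n$.*

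*(i) There are martingale differences $\Delta_t$ with $\big|\Delta_t-\log|DT_t(x_{t-1})v_{t-1}|\big|\le C_0$ and*
$$\Big|\log|DF_n(x)v|-\chi_{0,n}-\sum_{t\le n}\Delta_t\Big|\le C_0 .$$

*(ii) $\mathbb E\big(\|DF_n(x)\|/|DF_n(x)v|\big)^{1/6}\le C_0$.*

*(iii) For each $m$ there is $r>0$ such that, for all $j$ and $x$,*
$$\mathbb E\log\max_{y\in\Omega,\,|y-x|\le r}\|DF_{j,j+m}(y)\|\le\chi_{j,j+m}+C_0,$$
$$\mathbb E\log\frac{|F_{j,j+m}x-F_{j,j+m}y|}{|x-y|}\ge\chi_{j,j+m}-C_0\qquad(0<|x-y|\le r).$$

*Proof.* (i) The step of the Markov chain $z_n$ from $(x,v)$ is a function of $(W_nx+b_n,W_nv)$. This is a Gaussian vector with bounded mean. Its $N$ coordinate pairs are independent, with a bounded covariance matrix of determinant at least $\sigma_b^2\sigma_w^2/N$. Its density is therefore uniformly bounded below on the unit ball. So the transition operators $P_n$ contract the oscillation of functions by a fixed factor.

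Let $\ell_n(x,v)=\mathbb E\log|DT_n(x)v|$, which is uniformly bounded, and fix a state $z_*$. The series
$$u_j(z)=\sum_{n>j}\big[(P_{j+1}\cdots P_{n-1}\ell_n)(z)-(P_{j+1}\cdots P_{n-1}\ell_n)(z_*)\big]$$
converges geometrically and is uniformly bounded. Comparing terms shows that $\chi_j:=\ell_j+P_ju_j-u_{j-1}$ does not depend on $z$. Take
$$\Delta_t=\log|DT_t(x_{t-1})v_{t-1}|+u_t(z_t)-u_{t-1}(z_{t-1})-\chi_t .$$

(ii) Write $DF_n(x)=\mathsf BW_1$, where $\mathsf B$ is determined by $W_1x+b_1$ and the later layers. If $w$ is a top right singular vector of $\mathsf B$, the ratio in (ii) is at most $\|W_1\|/|w\cdot W_1v|$. Given $W_1x+b_1$ and the later layers, $w\cdot W_1v$ is Gaussian with variance at least $c$. Thus $\mathbb E|w\cdot W_1v|^{-1/3}\le C$, and Cauchy–Schwarz gives (ii).

(iii) By shifting, we may take $j=0$. By (i) and (ii), both $\mathbb E\log\|DF_m(x)\|$ and $\mathbb E\log|DF_m(x)v|$ are within $C$ of $\chi_{0,m}$. Put $\Pi=H_1\cdots H_m$. All derivatives and difference quotients of $F_m$ have size at least $\Pi^{-1}$. By (4), the maximum in (iii) is therefore at most $(1+m\Pi^3r)\|DF_m(x)\|$. Likewise, the difference quotient is at least $|DF_m(x)v|/(1+m\Pi^3r)$, where $v=(y-x)/|y-x|$. Finally,
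$$\mathbb E\log(1+m\Pi^3r)\le6(mr)^{1/6}\,\mathbb E\Pi^{1/2}\le1$$
for small $r$. ∎

Let $\chi$ be the mean of the sequence $\chi_n$. Since $|\Delta_t|\le\log H_t+C_0$, these differences satisfy (H1). The strong law and Birkhoff's theorem show that $\frac1n\log|DF_n(x)v|\to\chi$.

Our upper bounds come from a covering argument in the spirit of van Bargen et al. (2011). Put $\Gamma=1+2\mathbb E\log^+\|W_1\|$, where this expectation includes the means.

**Lemma 7.** *Let $p>0$ and $\Lambda\ge0$, and suppose that $\sup_{x,v}\mathbb E|DF_n(x)v|^p\le e^{p\Lambda n+o(n)}$. Then almost surely*
$$\lambda^+(K)\le\Lambda+\frac{\Gamma\dim_BK}p .$$
*If $\lambda>\Lambda$, then also $\dim_H\mathcal E\le N-p(\lambda-\Lambda)/\Gamma$.*

*Proof.* Summing over a basis gives the same moment bound for $\|DF_n(x)\|$. Let $k>\dim_BK$. For large $n$, choose an $e^{-\Gamma n}$-net of $K$ with at most $e^{\Gamma kn}$ points. By (4) and Birkhoff's theorem, for large $n$ the function $\|DF_n\|$ varies by at most $1$ over distances $e^{-\Gamma n}$.

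Fix $a>\Lambda$. By Markov's inequality and the Borel–Cantelli lemma, the number of net points with $\|DF_n\|\ge e^{an}$ is almost surely at most
$$\exp\big(n(\Gamma k-p(a-\Lambda))+o(n)\big).$$
If $a>\Lambda+\Gamma k/p$, there are eventually no such points. This proves the first claim.

For the second, take $K=\Omega$ and $\Lambda<a<\lambda$. For all large $n$, each point of $\mathcal E$ lies within $e^{-\Gamma n}$ of one of the counted points. Hence $\dim_H\mathcal E\le k-p(a-\Lambda)/\Gamma$. Let $k\downarrow N$ and $a\uparrow\lambda$. ∎

### A.3 Fixed width: Proof of Theorem 4

**Density.** Let $\alpha(x)=a+\epsilon x$ map $\Omega$ into itself, with $\epsilon>0$. Then $T_1\alpha$ is the layer with parameters $(\epsilon W_1,W_1a+b_1)$. Given the means, this pair and $(W_1,b_1)$ are both non-degenerate Gaussians, independent of the later layers. So the law of $(T_1\alpha,T_2,\dots)$ is absolutely continuous with respect to that of $(T_1,T_2,\dots)$.

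The almost sure conclusion of Theorem 3 therefore holds for $F_n\alpha$, with the same $\lambda$. This means that $\mathcal E$ meets $\alpha(\Omega)$. Taking all rational $a$ and $\epsilon$ proves (a).

**The case $\chi>0$.** Let $\dim_HK>0$. Choose $m$ with $m\chi-C_0-1\ge3$, and take $r$ from Lemma 6. We apply Proposition 2 to the martingales of Lemma 6(i), with a fixed initial direction $v$ and with
$$L=m,\qquad d_j(x,y)=\frac{|F_{jm}x-F_{jm}y|}{2\sqrt N},\qquad\gamma_j=\chi_{jm,(j+1)m}-C_0-1 .$$
Condition (H1) was checked above.

For (H2), condition on the first $jm$ layers and put $Y=\log(d_{j+1}/d_j)$. Then $|Y|\le\log\Pi$, where $\Pi$ is the product of the $H_n$ in the block. For $s\le1/8$, Taylor's formula gives
$$\mathbb Ee^{-2sY}\le\exp(-2s\,\mathbb EY+C_ms^2).$$
Fix such an $s>0$ with $C_ms\le2$ and $s<\dim_HK$, and let $\nu$ have finite $s$-energy. If $2\sqrt Nd_j\le r$, Lemma 6(iii) gives $(\mathbb Ee^{-2sY})^{1/2}\le e^{-s\gamma_j}$. Otherwise $d_{j+1}\ge r/(2\sqrt N\Pi)$. In both cases (H2) holds for large $B$.

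We take $B\ge\max(m,1/s)$, so that (H3) concerns only the first layer of each block. By Lemma 6(i), it suffices to bound from below the probability that
$$|DT(x)v|>e^{2C_0+1}|DT(y)v'|,\tag{5}$$
uniformly in the means, in the unit vectors $v,v'$, and in $x,y\in\Omega$ with $|x-y|\ge\delta$.

Choose an invertible $W$ such that no coordinate of $W(y-x)$ vanishes, and consider the layer with parameters $(tW,-tWx)$. As $t\to\infty$, the left side of (5) equals $t|Wv|$ and the right side tends to zero. Thus (5) holds on a non-empty open set of parameters, and so it has positive probability. By Fatou's lemma, this probability is lower semicontinuous in $(x,y,v,v')$ and the means. Compactness gives (H3).

Since $\beta\sup_KM_n\ge\log\int e^{\beta M_n}d\nu$, Proposition 2 gives $\lambda^-(K)\ge\chi+c_2\beta>\chi$. Taking $K=\Omega$ shows that $\lambda>\chi$.

By (1) and Lemma 6(i), Lemma 7 applies with $\Lambda=\chi+Cp$ for all small $p$. Choosing $p$ so that $\Lambda<\lambda$ gives $\dim_H\mathcal E<N$. If $\dim_BK=0$, letting $p\to0$ gives $\lambda^+(K)\le\chi$, while any single point of $K$ gives $\lambda^-(K)\ge\chi$. This proves (c).

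**The case $\chi<0$.** Choose $m$ with $m\chi+C_0<0$, take $r$ from Lemma 6, and put
$$\xi_j=\log\max\big\{\|DF_{jm,(j+1)m}(y)\|:\ y\in\Omega,\ |y-F_{jm}0|\le r\big\}.$$
By Lemma 6(iii) and the strong law, $\limsup_JJ^{-1}\sum_{j<J}\xi_j\le m\chi+C_0<0$. Hence there is a random $\epsilon\in(0,1)$ such that $\epsilon\sqrt N\exp(\sum_{j<J}\xi_j)\le r$ for all $J\ge0$.

By induction on $J$, the set $F_{Jm}(\epsilon\Omega)$ lies within $r$ of $F_{Jm}0$, and $\|DF_{Jm}\|\le\exp(\sum_{j<J}\xi_j)$ on $\epsilon\Omega$. By (a), the cube $\epsilon\Omega$ meets $\mathcal E$. Thus $\lambda\le\chi+C_0/m$, and we let $m\to\infty$.

**The case $\chi=0$ with i.i.d. means.** Here we do not condition on the means, so the layers are i.i.d. We first show that
$$\operatorname{diam}F_n(\Omega)\to0\quad\text{in probability}.\tag{6}$$
This is a version for the whole cube of a result of Baxendale (1991) on pairs of points in stochastic flows.

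For a compact set $S\subset\mathbb R^N$ with $\|S\|:=\max_{v\in S}|v|>0$, define
$$\Phi(x,S)=\liminf_n\mathbb E\log\|DF_n(x)S\| .$$
This function has three properties.

- $|\Phi(x,S)-\log\|S\||\le C$. This follows by averaging Lemma 6(i) and (ii) over the means.
- $\mathbb E\,\Phi(T_1x,DT_1(x)S)\le\Phi(x,S)$. This follows from Fatou's lemma.
- If $S'$ lies within distance $\epsilon\|S\|$ of $S$, then $\Phi(x,S')\le\Phi(x,S)+C\epsilon^{1/6}$.

For the third, let $v$ be the direction of a longest vector in $S$. Every invertible matrix $\mathsf B$ satisfies $\|\mathsf BS'\|\le\|\mathsf BS\|(1+\epsilon\|\mathsf B\|/|\mathsf Bv|)$. Now use $\log(1+t)\le6t^{1/6}$ and Lemma 6(ii).

Let $S_n=F_n(\Omega)-F_n0$ and $\Phi_n=\Phi(F_n0,S_n)$. The set $S_{n+1}$ lies within $H_{n+1}^2\|S_n\|^2$ of $DT_{n+1}(F_n0)S_n$. We can therefore use the third property with $\epsilon=H_{n+1}^3\|S_n\|$. Writing $\mathbb E_n$ for the expectation given $T_1,\dots,T_n$, we get
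$$\mathbb E_n[\Phi_{n+1}-\Phi_n]\le Ce^{\Phi_n/6},\qquad\Phi_{n+1}-\Phi_n\le\log\|W_{n+1}\|+C,\qquad\Phi_n\le C.\tag{7}$$

For a large constant $\ell$, let $g(t)=t-e^{t/7}$ for $t\le-\ell$, and let $g(t)=g(-\ell)$ for $t\ge-\ell$. This function is concave and non-decreasing. For $t<-\ell$ and all $u$,
$$g(t+u)\le g(t)+g'(t)u-ce^{t/7}\mathbf 1_{\{u\le-1\}} .$$
The norm $\|W_{n+1}\|$ is arbitrarily small with positive probability. So on $\{\Phi_n<-\ell\}$, (7) gives
$$\mathbb E_n[g(\Phi_{n+1})-g(\Phi_n)]\le Ce^{\Phi_n/6}-ce^{\Phi_n/7}\le-\tfrac c2e^{\Phi_n/7},$$
once $\ell$ is large. On $\{\Phi_n\ge-\ell\}$ the value of $g$ cannot increase, and by (7) we have $\Phi_{n+1}\le-\ell-1$ with probability bounded below. In all cases the drift is therefore at most $-c'e^{\Phi_n/7}$.

Now $\operatorname{diam}F_n(\Omega)$ has the same law as $\operatorname{diam}T_1\cdots T_n(\Omega)$, which decreases in $n$. Since the layers are bi-Lipschitz, the vanishing of its limit is a tail event. If (6) fails, the limit is thus positive almost surely, and the sequence $\Phi_n$ is tight. The drift bound then gives $\mathbb Eg(\Phi_n)\le C-cn$.

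On the other hand, $|g(\Phi_n)|\le C+\sum_{j\le n}\log H_j$. So $g(\Phi_n)/n$ is bounded in $L^2$, and by tightness it tends to zero in probability. Hence $\mathbb Eg(\Phi_n)/n\to0$. This contradiction proves (6).

Finally, the chain rule and Lemma 6(iii), averaged over the means, give
$$\mathbb E\log\operatorname{Lip}F_{Jm}\le\sum_{j<J}\Big(C_0+Cm\,\mathbb P\big(\operatorname{diam}F_{jm}(\Omega)>r\big)\Big).$$
By (6), $\lambda\le C_0/m$ for every $m$, so $\lambda=0$.

Whenever $\lambda=\chi$, each fixed $x$ lies in $\mathcal E$ almost surely. Fubini's theorem completes the proof of (b). ∎

### A.4 Large width: Proof of Theorem 5

Constants now depend only on $\sigma_w$ and $\sigma_b$. The $i$-th row of layer $n$ is described by a standard Gaussian vector $g_{n,i}\in\mathbb R^{N+1}$. For a state $z=(x,v)$, put
$$\hat x=(\sigma_wx/\sqrt N,\sigma_b),\qquad\hat v=(v,0),\qquad q=|\hat x|^2,\qquad\rho=\hat x\cdot\hat v/\sqrt q .$$
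Then $q\in I:=[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. When discussing one layer, we write $h_i=g_i\cdot\hat x$ and $\eta_i=g_i\cdot\hat v$. Thus $(Wx+b)_i=h_i$ and $(Wv)_i=\sigma_w\eta_i/\sqrt N$.

We begin with a bound on negative moments. Let $x\ne y$, let $v$ be the direction of $y-x$, and put $h_i'=g_i\cdot\hat y$. Then
$$\frac{|Tx-Ty|^2}{|x-y|^2}\ge\frac1N\sum_iX_i,\qquad X_i=\sigma_w^2\eta_i^2e^{-4|h_i|-4|h_i'|}.$$
The $X_i$ are independent, and $\mathbb EX_i^{-1/4}\le C$ by Hölder's inequality. The arithmetic–geometric mean inequality gives $\mathbb E(N^{-1}\sum X_i)^{-N/4}\le C^N$. By Jensen's inequality,
$$\mathbb E\Big(\frac{|Tx-Ty|}{|x-y|}\Big)^{-p}\le C^p\qquad(0\le p\le N/2).\tag{8}$$
The same argument gives $\mathbb E|DT(x)v|^{-p}\le C^p$.

Let $\theta^2=\sigma_w^2/(\sigma_w^2+\sigma_b^2)<1$. Since $0\le t\phi(t)\phi'(t)\le\phi(t)^2$, we have
$$0\le qV'(q)\le V(q)-\sigma_b^2\le\theta^2V(q).\tag{9}$$
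So $V$ is a contraction of $I$ in the coordinate $\log q$. In particular $q_*$ is unique and $V'(q_*)<1$. Define
$$f_z(g)=\frac{\sigma_w^2}{2A(q_*)}\Big[\phi'(g\cdot\hat x)^2(g\cdot\hat v)^2+\frac{A'(q_*)}{1-V'(q_*)}\,\phi(g\cdot\hat x)^2\Big].$$

We reveal the rows one at a time. For $t=(n-1)N+i$, let $\Delta_t$ be $f_{z_{n-1}}(g_{n,i})$ minus its conditional mean, and let $M_t=\Delta_1+\dots+\Delta_t$. Since $|f_z(g)|\le C(1+(g\cdot\hat v)^2)$, both (H1) and (1) hold uniformly in $N$.

**Lemma 8.** *For each $(x,v)$ there are random variables $R_n\ge0$ such that $\mathbb Ee^{aR_n}\le e^{Can}$ for $0\le a\le c$, and*
$$\Big|\log|DF_n(x)v|-n\chi_*-\frac{M_{nN}}N\Big|\le C+\frac{R_n}N .$$

*Proof.* For one layer put
$$Q=\sigma_b^2+\frac{\sigma_w^2}N\sum_i\phi(h_i)^2,\quad S=\frac{\sigma_w^2}N\sum_i\phi'(h_i)^2\eta_i^2,\quad P=\frac{\sigma_w^2}N\sum_i\phi(h_i)\phi'(h_i)\eta_i .$$
Then $|DT(x)v|^2=S$, and the new state has $q'=Q$ and $\rho'=P/\sqrt{QS}$.

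Denote expectations by bars, and put $A_1(q)=\sigma_w^2\mathbb E[\phi'(\sqrt qZ)^2Z^2]$. Since $\phi'(t)^2$ decreases in $|t|$, we have $c\le A_1\le A$ on $I$. Write $h_i=\sqrt qZ$ and $\eta_i=\rho Z+\sqrt{1-\rho^2}Z'$, with $Z'$ an independent standard Gaussian. This gives
$$\bar Q=V(q),\qquad\bar S=(1-\rho^2)A(q)+\rho^2A_1(q)\ge A_1(q).$$
By Cauchy–Schwarz and (9),
$$\bar P^2\le\rho^2(V(q)-\sigma_b^2)A_1(q)\le\theta^2\rho^2\bar Q\bar S.\tag{10}$$

Let $\zeta=|Q-\bar Q|+|S-\bar S|+|P-\bar P|$ and
$$\psi=\min(\zeta,\zeta^2)+\log^+\frac{\bar S}{2S} .$$
We claim that, uniformly in the state,
$$\mathbb P(\psi>u)\le Ce^{-cNu}\qquad(u>0).\tag{11}$$
For the first term of $\psi$, this is Bernstein's inequality. The probability that the second term exceeds $u$ is at most $Ce^{-cN}$ by Bernstein's inequality. It is also at most $C^Ne^{-Nu/4}$, because $\mathbb ES^{-N/4}\le C^N$. Use the former bound for bounded $u$ and the latter for large $u$.

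Put $\omega=|\log(q/q_*)|+|\rho|$, which is bounded. The new value $\omega'$ is a Lipschitz function of $(Q,S,P)$ in a fixed neighbourhood of the mean. So (9) and (10) give $\omega'\le\theta\omega+C\min(\zeta,1)$. By convexity, $\omega'^2\le\theta\omega^2+C\psi$. Indexing by the layer and summing,
$$\sum_{j<n}\omega_j^2\le C+C\sum_{j\le n}\psi_j.\tag{12}$$

Considering $S\ge\bar S/2$ and $S<\bar S/2$ separately shows that $\log S=\log\bar S+(S-\bar S)/\bar S+O(\psi)$. Also $\zeta\omega\le C(\psi+\omega^2)$. Expanding at $(q,\rho)=(q_*,0)$, we find
$$\log S_j=2\chi_*+\frac{A'(q_*)}{A(q_*)}(q_{j-1}-q_*)+\frac{S_j-\bar S_j}{A(q_*)}+O(\psi_j+\omega_{j-1}^2),$$
$$q_j-q_*=V'(q_*)(q_{j-1}-q_*)+(Q_j-\bar Q_j)+O(\omega_{j-1}^2).$$
Summing the second line and using (12) gives
$$\sum_{j\le n}(q_{j-1}-q_*)=\frac1{1-V'(q_*)}\sum_{j\le n}(Q_j-\bar Q_j)+O\Big(1+\sum_{j\le n}\psi_j\Big).$$
Insert this in the sum of the first line and divide by two. The lemma follows with $R_n=CN\sum_{j\le n}\psi_j$, whose exponential moments are bounded by (11). ∎

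Taking expectations in Lemma 8 gives $|\chi-\chi_*|\le C/N$. The case $\chi_*<0$ now follows from Theorem 4(b). From here on we assume $\chi_*>0$.

**Lemma 9.** *There are $m$ and $\delta_0>0$, independent of $N$, such that for $0<|x-y|\le\delta_0\sqrt N$,*
$$\mathbb P\big(|F_mx-F_my|<e^4|x-y|\big)\le Ce^{-cN}.$$

*Proof.* Let $v$ be the direction of $y-x$. Choose $m$ with $m\chi_*\ge C+7$, where $C$ is the constant in Lemma 8. Then $|DF_m(x)v|\ge e^5$ unless $|M_{mN}|>N$ or $R_m>N$. These events have probability at most $Ce^{-cN}$.

Put $x_j=F_jx$, $y_j=F_jy$ and
$$r_j=y_j-x_j-DT_j(x_{j-1})(y_{j-1}-x_{j-1}).$$
We have $|\phi(h+a)-\phi(h)-\phi'(h)a|\le|a|\min(1,|a|)$. Hence, with $d=|y_{j-1}-x_{j-1}|/\sqrt N$,
$$\frac{|r_j|^2}{|y_{j-1}-x_{j-1}|^2}\le\frac{\sigma_w^2}N\sum_i\eta_i^2\min(1,\sigma_w^2d^2\eta_i^2),$$
where the $\eta_i$ are independent standard Gaussians given the earlier layers. The right side has mean at most $3\sigma_w^4d^2$.

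Let $\tau=m^{-1}(3\sigma_w)^{1-m}$. If the earlier weight matrices have norm at most $3\sigma_w$ and $\delta_0$ is small, this mean is at most $\tau^2/2$. By Bernstein's inequality, outside an event of probability $Ce^{-cN}$ we have
$$\|W_j\|\le3\sigma_w\quad\text{and}\quad|r_j|\le\tau|y_{j-1}-x_{j-1}|\qquad(j\le m).$$
In that case
$$|y_m-x_m-DF_m(x)(y-x)|=\Big|\sum_{j\le m}DF_{j,m}(x_j)r_j\Big|\le|x-y| .$$
Since $e^5-1\ge e^4$, the lemma follows. ∎

**The lower bound.** Let $k=\dim_HK\in[1,N]$. We apply Proposition 2 with a fixed initial direction and with
$$L=mN,\qquad d_j(x,y)=\frac{|F_{jm}x-F_{jm}y|}{2\sqrt N},\qquad\gamma_j=3,\qquad s=\min(k/2,\epsilon N).$$
Here $\epsilon\le1/8$ is a small constant. For large $N$ we have $s\ge\max(1/2,\epsilon k)$. Let $\nu$ be a probability measure on $K$ of finite $s$-energy.

For (H2), condition on the first $jm$ layers and put $Y=\log(d_{j+1}/d_j)$. By (8), $\mathbb Ee^{-pY}\le C^{mp}$ for $0\le p\le N/2$. This gives (H2) when $d_j>\delta_0/2$. Otherwise, Lemma 9 and Cauchy–Schwarz give
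$$\mathbb Ee^{-2sY}\le e^{-8s}+Ce^{-cN}C^{2ms}\le2e^{-8s}\le e^{-6s},$$
provided $\epsilon$ is small and $N$ is large. So (H2) holds in both cases.

We take $B\ge m$, so that (H3) concerns only rows of the first layer in each block. We must bound $\operatorname{Var}(f_z(g)-f_{z'}(g))$ from below, for states $z=(x,v)$ and $z'=(y,v')$ with $|x-y|\ge2\delta\sqrt N$. After a rotation, the vectors $x/\sqrt N$, $y/\sqrt N$, $v$ and $v'$ lie in the unit ball of $\mathbb R^4$. The variance is then a continuous function on a compact set that does not depend on $N$. It suffices to show that it never vanishes.

The last coordinates show that neither $\hat y$ nor $\hat v$ is a multiple of $\hat x$. So there is $g\perp\hat x$ with $g\cdot\hat y\ne0$ and $g\cdot\hat v\ne0$. As $t\to\infty$, $f_z(tg)$ tends to infinity while $f_{z'}(tg)$ stays bounded. Thus the continuous function $f_z-f_{z'}$ is not constant, and (H3) holds.

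Take $\beta=c\sqrt{k/N}$, with $c$ small enough for Proposition 2 and for the moment bound in Lemma 8. By that lemma,
$$\log\int e^{\beta M_{nN}}d\nu\le\beta N\Big(\log\max_K\|DF_n\|-n\chi_*+C\Big)+\log\int e^{\beta R_n}d\nu .$$
The last integral has expectation at most $e^{C\beta n}$. By the Borel–Cantelli lemma, its logarithm is almost surely at most $C\beta n+o(n)$. Dividing by $\beta Nn$ and using Proposition 2, we obtain
$$\lambda^-(K)\ge\chi_*+c_2\beta-C/N .$$
Since $k\ge1$ and $|\chi-\chi_*|\le C/N$, this is the claimed lower bound for large $N$.

**The upper bounds.** For $0<p\le cN$, Lemma 8, (1) and Cauchy–Schwarz give
$$\mathbb E|DF_n(x)v|^p\le e^{Cp+p\Lambda n},\qquad\Lambda=\chi_*+C(p+1)/N .$$
Also $\Gamma\le C$, since $\mathbb E\|W_1\|\le2\sigma_w$. Lemma 7 with $p=c\sqrt{N\dim_BK}$ gives the bound on $\lambda^+(K)$.

Taking $K=\Omega$ gives $c\le\lambda-\chi\le C$. Finally, take $p=c'N$, with $c'$ so small that $\lambda-\Lambda\ge c/2$ for large $N$. The second part of Lemma 7 then gives $\dim_H\mathcal E\le N-cc'N/(2\Gamma)$. ∎
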